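\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pf}{\noindent{\it Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step #1.} }

\title{Confocal Free Boundaries at Generic Ties for the Optimal Multi-Modes Switching Problem with Risk of Default}
\author{Claude}
\date{Autonomous unpublished manuscript}

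\begin{document}
\maketitle

\begin{abstract}
We study the ties of the $m$-modes switching problem with risk of default, that is, the points where two different decisions, such as switching and defaulting, are both optimal. The data are smooth and the diffusion is nondegenerate, in any dimension. Suppose that the costs satisfy a strict triangle inequality. In finite horizon we prove that, for generic data, the ties are isolated in space-time and each of them survives small perturbations. Near each of them the boundaries of the two decision regions are, to leading order, confocal quadrics for the metric of the diffusion, and the value function has an explicit second order expansion. For given data, in finite or infinite horizon, the expansion holds at every tie between exactly two decisions at which delay is costly at a positive rate and the second order part of the difference of the payoffs changes sign. In infinite horizon with two factors we deduce the angle of the corners of the waiting region. Under the same condition on delay, we find a similar angle law for two units with additive closing costs.
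\end{abstract}

\noindent{\bf AMS Classification subjects}: 35R35; 60G40; 93E20; 49L25; 35B44.
\medskip

\noindent{\bf Keywords}: Real options; Switching; Default; Variational inequalities; Free boundary; Confocal quadrics; Generic singularities.

\section{Introduction}

The subject of this work is the geometry of the solutions of two systems of variational inequalities with inter-connected obstacles, indexed by $i\in\cI=\{1,\dots,m\}$. The first one is posed in $[0,T]\times\R^k$ and the second one in $\R^k$:
\begin{gather}
\min\Big\{v_i-\big(\max_{j\ne i}(v_j-g_{ij})\vee(-F_i)\big),\ -\partial_tv_i-\cA v_i-\psi_i\Big\}=0,\qquad v_i(T,\cdot)=0,\label{fin}\\
\min\Big\{v_i-\big(\max_{j\ne i}(v_j-g_{ij})\vee(-F_i)\big),\ rv_i-\cA v_i-\psi_i\Big\}=0.\label{inf}
\end{gather}
Here $\cA$ is the generator of a diffusion $X$ with covariance matrix $\sigma\sigma^*$.

Think of a power plant exposed to $k$ market factors $X$. In mode $i$ it earns $\psi_i$ per unit of time. It may pass to mode $j$ at the cost $g_{ij}$, or close for good at the cost $F_i$. Then $v_i$ is the price of the plant. The manager waits as long as $v_i$ is above its obstacle, switches to $j$ in the region $\{v_i=v_j-g_{ij}\}$, and defaults in the region $\{v_i=-F_i\}$. Thus the union of these regions says when to act, and their relative position says which action to take. We are interested in the second question, and more precisely in the \emph{ties}, the points where two regions meet.

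Existence and uniqueness for these systems are studied by Djehiche and Hamad\`ene \cite{DH}, El Asri and Hamad\`ene \cite{EH} and El Asri \cite{E}, whose formulation we follow. A one-factor model with two modes and default is solved explicitly in \cite{ZOD}. The regularity of the value functions is the object of Arnarson et al.\ \cite{ADPS} and Aleksanyan \cite{A1}. When the costs satisfy the usual strict triangle inequality, the system reduces, away from the ties, to obstacle problems with one smooth obstacle. For such problems there is a rich theory, see \cite{C,CPS,FRS}. It does not apply at a tie, where the obstacle is the maximum of two functions.

Less is known about ties. It is classical that waiting is optimal where two payoffs cross with different gradients \cite{BD,DMV}. Two regions are therefore separated by a waiting layer, which can close up only at a critical zero of the difference of the payoffs. In finite horizon this amounts to $k+1$ equations for the $k+1$ unknowns $(t,x)$, so one should not expect to remove ties by perturbation. The work nearest to ours is that of Ha and Jeon \cite{HJ}. In a one-factor model they prove smooth fit, also at ties, and smoothness of the boundaries at regular points where the destination is unique. Meeting points of free boundaries have been analysed for other problems: the planar double obstacle problem \cite{A2}, the three membranes problem \cite{SY} and a multi-phase obstacle problem \cite{DSS}. To our knowledge, the shape of the switching and default regions at a tie has not been determined.

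Our main objective is to determine it for generic data, for every $m$ and every $k$. We assume smooth data, a nondegenerate diffusion and the strict triangle inequality. Call a tie \emph{firm} if postponing the decision loses at least a fixed multiple of the expected delay. Theorem \ref{thloc} gives the second order expansion of $v_i$ and of both regions, in closed form, at every firm tie between exactly two decisions where the second order part of the difference of the payoffs changes sign. Theorem \ref{thgen} shows that, for generic data in finite horizon, all the ties are of this kind, and that they are isolated and persistent. At such a generic tie $(t_0,x_0)$ the two boundaries are asymptotic to paraboloids $t-t_0=\langle H(x-x_0),x-x_0\rangle$ and $t-t_0=\langle H'(x-x_0),x-x_0\rangle$, and
\begin{equation}\label{law}
H'^{-1}-H^{-1}\ \mbox{ is a nonzero multiple of }\ \sigma\sigma^*(t_0,x_0).
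\end{equation}
In other words, their sections at a fixed date are confocal ellipsoids or hyperboloids. The profits and the costs affect the axes of these quadrics, but not the law (\ref{law}).

In infinite horizon, under the same conditions on the tie, the quadrics become cones (Theorem \ref{thinf}), and for $k=2$ the waiting region has four corners with an explicit acute angle. Theorem \ref{thcorner} treats a firm tie in a two-factor plant with two units and additive closing costs, for which the strict triangle inequality fails. We do not describe ties which are not firm, and we do not study the smoothness of the boundaries away from the ties.

Our explicit solution descends from the classical formula for the potential of an ellipsoid. Its stationary version between confocal ellipsoids is known in the theory of neutral inclusions, see Kang, Lee and Sakaguchi \cite{KLS}. Self-similar ellipsoidal solutions of the Stefan problem go back to Ham \cite{Ham} and Horvay and Cahn \cite{HC}. Piecewise quadratic obstacles are used by Liu, James and Leo \cite{LJL} to construct inclusions. What we prove is that solutions of this type are forced at a firm tie. The proof combines a scale-dependent version of the usual perturbation by a strict supersolution with a continuation along minimal solutions in the spirit of Crandall and Rabinowitz \cite{CR}. The role of the right angle in Section 5 is familiar from corners in Hele-Shaw flow \cite{KLV}.

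The plan is the following. Section 2 contains the assumptions and the definitions. In Section 3 we reduce the system near a tie to a scalar problem, prove a comparison result, and solve the model problem. Section 4 is about the finite horizon and Section 5 about the infinite horizon.

\section{Assumptions and formulation of the problem}

We count default as a decision with label $0$, and set
$$\cI_0=\cI\cup\{0\},\qquad v_0=0,\qquad\psi_0=0,\qquad g_{i0}=F_i.$$
The factors follow $dX_t=b\,dt+\sigma\,dB_t$. With $a=\frac12\sigma\sigma^*$, their generator is $\cA=Tr(aD_x^2)+\langle b,D_x\rangle$.

\medskip\noindent{\bf In finite horizon}

Let $\cO=(0,T)\times\R^k$ and $r=0$. We consider the following assumptions.

\smallskip
{\bf H1}: $b$ and $\sigma$ are continuous on $\overline\cO$, Lipschitz in $x$ uniformly in $t$, and $C^\infty$ in $\cO$. The matrix $a$ is positive definite at every point.

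{\bf H2}: The functions $\psi_i$ and $g_{ij}$, $i\in\cI$, $j\in\cI_0\setminus\{i\}$, are continuous on $\overline\cO$, of polynomial growth, and $C^\infty$ in $\cO$.

{\bf H3}: There is $\alpha>0$ such that $g_{ij}\ge\alpha$ for these $i,j$.

{\bf H4}: For the same $\alpha$, $g_{ij}+g_{jl}\ge g_{il}+\alpha$ whenever $i,j\in\cI$ and $l\in\cI_0$ are distinct.
\smallskip

Under H1--H3, system (\ref{fin}) has a unique continuous viscosity solution $(v_1,\dots,v_m)$ of polynomial growth. Moreover $v_i(t,x)$ is the supremum, over the strategies which start in mode $i$ at $(t,x)$, of the expected profit net of the costs of switching and default \cite{E}. This also follows from \cite{EH}, by regarding default as one more mode which is too expensive to leave.

\medskip\noindent{\bf In infinite horizon}

Now $r>0$, $\cO=\R\times\R^k$, and H1--H4 are understood for data which do not depend on $t$. We let $(v_1,\dots,v_m)$ be any continuous viscosity solution of (\ref{inf}), regarded as a function of $(t,x)$. Our results in this case are local, and uniqueness plays no role.

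\medskip
In both cases we put $\cL=\partial_t+\cA-r$, $z=(t,x)$, and
$$\phi_{ij}=v_j-g_{ij},\qquad w_{ij}=v_i-\phi_{ij}\ge0,\qquad f_{ij}=\psi_j-\psi_i+\cL g_{ij}.$$
Thus $\phi_{ij}$ is the payoff of the decision $j$, and $f_{ij}$ is the rate at which one loses by postponing it. The region of this decision is $S_{ij}=\{z\in\cO:w_{ij}(z)=0\}$, and the waiting region is $C_i=\cO\setminus\bigcup_jS_{ij}$.

\begin{defi}
A point of $S_{ij}\cap S_{il}$, $j\ne l$, is a \emph{tie} of mode $i$ between $j$ and $l$. It is \emph{double} if it lies in no third region of mode $i$. Under H4, a double tie $z_0$ is \emph{nondegenerate} if the function $\phi=\phi_{il}-\phi_{ij}$, which is smooth near $z_0$ by Lemma \ref{lreg} below, satisfies $\partial_t\phi(z_0)\ne0$ and $\det D_x^2\phi(z_0)\ne0$.
\end{defi}

\begin{defi}
A point $z_0=(t_0,x_0)\notin C_i$ is \emph{firm} for mode $i$ if there are $\eps,R>0$ such that, for $X$ starting from $x_0$ at time $t_0$,
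\begin{equation}\label{firm}
E\Big[\int_{t_0}^\tau e^{-r(s-t_0)}\big(\psi_i(s,X_s)+\eps\big)ds+e^{-r(\tau-t_0)}v_i(\tau,X_\tau)\Big]\le v_i(z_0)
\end{equation}
for every stopping time $\tau\ge t_0$ not larger than the exit time of $(s,X_s)$ from the cylinder $[t_0,t_0+R^2)\times\{|x-x_0|<R\}$.
\end{defi}

With $\eps=0$, inequality (\ref{firm}) always holds. Firmness says that acting at once remains optimal when a small premium is paid for waiting.

\section{The optimal switching problem near a tie}

Fix $p>k+2$. We write $h\in\cW$ if $h$, $\partial_th$, $D_xh$ and $D^2_xh$ are locally in $L^p$. Then $h$ and $D_xh$ are continuous. Differential inequalities for such functions are meant almost everywhere. We use freely the interior parabolic estimates and the maximum principle in $\cW$ \cite{L}, and the It\^o--Krylov formula \cite{K}.

\subsection{The local obstacle problem}

\begin{lem}\label{lreg}
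Assume H1--H3.
\begin{itemize}
\item[$(i)$] $v_i\in\cW$, $\cL v_i$ is locally bounded, and $\cL v_i\le-\psi_i$. In $C_i$ equality holds and $v_i$ is smooth.
\item[$(ii)$] A point $z_0\notin C_i$ is firm if and only if there are $\eps>0$ and $\bar v\in\cW$, defined near $z_0$ for $t\ge t_0$, such that $\cL\bar v$ is bounded and
$$\bar v\ge v_i,\qquad\bar v(z_0)=v_i(z_0),\qquad\cL\bar v\le-\psi_i-\eps.$$
\item[$(iii)$] Under H4, $w_{ij}+w_{jl}\ge\alpha$ for $j\in\cI\setminus\{i\}$ and $l\in\cI_0\setminus\{j\}$. For every $j\in\cI_0\setminus\{i\}$, the function $\phi_{ij}$ is smooth in $\{w_{ij}<\alpha\}$, and there $\cL w_{ij}\le f_{ij}$, with equality in $C_i$.
\end{itemize}
\end{lem}

\pf $(i)$ In the viscosity sense $\cL v_i\le-\psi_i$, with equality in $C_i$. Let $z\notin C_i$. Choose $j_1$ with $z\in S_{ij_1}$, then $j_2$ with $z\in S_{j_1j_2}$, and so on. No mode is repeated, because the costs are positive. The chain therefore ends at some $j$ with $j=0$ or $z\in C_j$. If $G$ is the sum of the costs along the chain, then $v_j-G$ is smooth near $z$ and touches $v_i$ from below at $z$. A test function $\chi$ which touches $v_i$ from above at $z$ thus satisfies $\cL\chi\ge-\psi_j-\cL G$ at $z$. There are finitely many chains, so $\cL v_i$ is locally bounded on both sides in the viscosity sense. For linear operators with smooth coefficients, viscosity inequalities also hold in the sense of distributions \cite{I}. The interior $L^p$ estimates give $(i)$.

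$(ii)$ If $\bar v$ exists, (\ref{firm}) follows from the It\^o--Krylov formula. Conversely, assume (\ref{firm}) and put $e=\cL v_i+\psi_i+\eps$, a bounded function on the cylinder. The problem $\min\{h,-\cL h-e\}=0$ with zero lateral and terminal data has a solution $h\in\cW$ with $\cL h$ bounded, and $h(z_0)=\sup_\tau E\int_{t_0}^\tau e^{-r(s-t_0)}e(s,X_s)ds$, see \cite{BL}. By (\ref{firm}) and the It\^o--Krylov formula, $h(z_0)=0$. Take $\bar v=v_i+h$.

$(iii)$ We have $w_{ij}+w_{jl}=v_i-v_l+g_{ij}+g_{jl}$. This is at least $w_{il}+\alpha$ if $l\neq i$, and at least $2\alpha$ if $l=i$. Hence $\{w_{ij}<\alpha\}\subset C_j$ for $j\ne0$, and the rest follows from $(i)$.
\epf

When we study a point $z_0$, we use \emph{normalized coordinates}: we move $z_0$ to the origin and make a linear change of $x$ so that $a(z_0)=I$. We then set
$$\cH=\partial_t+\Delta,\qquad\rho=(|x|^2+|t|)^{1/2},\qquad U_R=\{\rho<R\},\qquad U_R^+=U_R\cap\{t\ge0\}.$$
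The rescalings of a function $h$ are $h^\lambda(t,x)=\lambda^{-2}h(\lambda^2t,\lambda x)$, and $h$ is \emph{homogeneous} if $h^\lambda=h$ for all $\lambda>0$. We say that $h$ is \emph{quadratically bounded}, with constant $K$, if $|h|+\rho|D_xh|\le K\rho^2$ for $t\ge0$.

Assume H4, and let the origin be a double tie of mode $i$ between $j$ and $l$. Put $u=w_{ij}$ and $\phi=\phi_{il}-\phi_{ij}$, so that $w_{il}=u-\phi$. Near the origin
\begin{equation}\label{loc}
u\ge\phi^+,\qquad\cL u\le f_{ij},\qquad\cL u=f_{ij}\ \mbox{ in }\{u>\phi^+\}.
\end{equation}
Both $u$ and $u-\phi$ have a zero minimum at the origin. Hence $\phi(0)=0$, $D_x\phi(0)=0$, and
\begin{equation}\label{q}
\phi=q+O(\rho^3),\qquad q(t,x)=\tfrac12\langle D_x^2\phi(0)x,x\rangle+\partial_t\phi(0)\,t,\qquad\cH q=f_{ij}(0)-f_{il}(0).
\end{equation}
A polynomial of the form $\langle Ax,x\rangle+ct$ will be called a \emph{quadratic}. It changes sign in $\R^{1+k}$ if and only if $c\ne0$ or $A$ is indefinite.

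\subsection{A comparison result}

We work in normalized coordinates. The first lemma collects two standard estimates.

\begin{lem}\label{lgrow}
Let $h\in\cW$ be nonnegative.
\begin{itemize}
\item[$(i)$] If $\cL h$ is bounded in $U_R^+$ and $h(0)=0$, then $h$ is quadratically bounded near the origin.
\item[$(ii)$] Let $c>0$. There is $c'>0$ with the following property, for $z$ near the origin and $d$ small. If $\cL h\ge c$ in $\{h>0\}\cap(z+U_d^+)$ and $h\le c'd^2$ in $z+U_d^+$, then $h(z)=0$.
\end{itemize}
\end{lem}

\pf $(i)$ Suppose that $N(\lambda)=\sup_{U_1^+}h^\lambda$ is unbounded as $\lambda\to0$. Choose $\lambda_n\to0$ such that $N(\lambda_n)=\max_{[\lambda_n,R/2]}N\to\infty$. The functions $h^{\lambda_n}/N(\lambda_n)$ are bounded by $1\vee\rho^2$ on sets which exhaust $\{t\ge0\}$. A subsequence converges locally uniformly to a nonnegative solution of $\cH h_\infty=0$ with $h_\infty(0)=0$ and $\sup_{U_1^+}h_\infty=1$. This contradicts the strong maximum principle. So $h\le C\rho^2$, and the interior estimates give the bound on $D_xh$.

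$(ii)$ Take $c'$ so small that $\cL[c'\rho^2(\cdot-z)]\le c$. The maximum principle on the set where $h>c'\rho^2(\cdot-z)$ shows that this set is empty.
\epf

The next lemma is where firmness is used. It says that a solution which lies below one strict supersolution lies, up to higher order, below every supersolution.

\begin{lem}\label{lcomp}
Let $f\in\R$, $\eps,K>0$ and $\delta=\eps/(8k+8)$. Let $\varphi$ be continuous, and let $u,w,\bar u\in\cW$ satisfy in $U_R^+$
\begin{itemize}
\item[$(a)$] $u\ge\varphi$, and $\cL u\ge f-K\rho$ in $\{u>\varphi\}$;
\item[$(b)$] $w\ge\varphi-K\rho^3$ and $\cL w\le f+K\rho$;
\item[$(c)$] $\bar u\ge u-\delta\rho^2$ and $\cL\bar u\le f-\eps$.
\end{itemize}
Assume that $w$ and $\bar u$ are quadratically bounded with constant $K$. Then:
\begin{itemize}
\item[$(i)$] $u\le w+C\rho^{2+\beta}$ in $U_{R'}^+$, where $\beta\in(0,1)$, $C$ and $R'>0$ depend only on $\cL,\eps,K,R$.
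\item[$(ii)$] If $(a)$ and $(b)$ hold in all of $U_R$, the same inequality holds in $U_{R'}$ with a larger $C$.
\item[$(iii)$] Let $\cL=\cH$. If the hypotheses hold in all of $\{t\ge0\}$ without the terms $K\rho$ and $K\rho^3$, then $u\le w$ in $\{t\ge0\}$. If moreover $u$ and $w$ are homogeneous and $(a)$, $(b)$ hold in $\R^{1+k}$, then $u\le w$ in $\R^{1+k}$.
\end{itemize}
\end{lem}

\pf $(i)$ Take $R'<R\wedge1$ so small that $\cL\rho^2\le2k+2$ in $U_{R'}^+$. There $\hat u=\bar u+2\delta\rho^2$ satisfies $\hat u\ge u+\delta\rho^2$ and $\cL\hat u\le f-\eps/2$. Set
$$\theta=(\rho/R')^\beta,\qquad\Psi=(1-\theta)w+\theta\hat u.$$
We have $\rho/R'\le\theta\le1$ and $\rho|D_x\theta|+\rho^2(|D_x^2\theta|+|\partial_t\theta|)\le C\beta\theta$. Since $\hat u-w$ is quadratically bounded, $\Psi\in\cW$ and
\begin{align*}
\cL\Psi&=(1-\theta)\cL w+\theta\cL\hat u+2\langle aD_x\theta,D_x(\hat u-w)\rangle+(\hat u-w)(\partial_t+\cA)\theta\\
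&\le f+K\rho-\theta\eps/2+C_1\beta\theta,
\end{align*}
where $C_1$ depends neither on $\beta$ nor on $R'$. Also $\Psi\ge\varphi-K\rho^3+\theta\delta\rho^2$. Choose $\beta$ with $C_1\beta\le\eps/4$, and $R'\le\delta/K$. Then $\Psi\ge\varphi$ and $\cL\Psi\le f-K\rho$ in $U_{R'}^+$, while $\Psi=\hat u\ge u$ on $\{\rho=R'\}$. On the set $\{u>\Psi\}$ we have $u>\varphi$, hence $\cL(u-\Psi)\ge0$. By the maximum principle this set is empty, which gives $(i)$.

$(ii)$ For $t\le0$ let $Z=(|x|^2-Nt)^{1+\beta/2}$. If $N$ is large, $Z\ge\rho^{2+\beta}$ and $\cL Z\le-\rho^\beta$ in $U_{R'}\cap\{t\le0\}$. For large $C'$, the function $\Psi=w+C'Z$ satisfies $\Psi\ge\varphi$ and $\cL\Psi\le f-K\rho$ in this set. It is above $u$ on $\{\rho=R'\}$ and, by $(i)$, on $\{t=0\}$. We conclude as before.

$(iii)$ Apply $(i)$ with $R=1$ to $u^\lambda,w^\lambda,\bar u^\lambda$. It gives $u\le w+C\lambda^{-\beta}\rho^{2+\beta}$ in $U^+_{\lambda R'}$, and we let $\lambda\to\infty$. The last assertion follows from $(ii)$ by homogeneity.
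\epf

\subsection{The model problem}

Freezing the coefficients in (\ref{loc}) leads to the problem
\begin{equation}\label{model}
W\ge q^+,\qquad\cH W\le f,\qquad\cH W=f\ \mbox{ in }\{W>q^+\},
\end{equation}
where $f$ is a constant. Let $f>0$, let $\kappa\in\R$, and let $M$ be a symmetric matrix with $I+M>0$. For $s\in[0,1]$ define
\begin{equation}\label{Phi}
\Phi_s(t,x)=\langle M(I+sM)^{-1}x,x\rangle+\kappa t,\qquad\omega(s)=\frac f4\,\frac{e^{-\kappa s/4}}{\sqrt{\det(I+sM)}},
\end{equation}
and
\begin{equation}\label{W}
\cT_f(M,\kappa)=\int_0^1\Phi_s\,\omega(s)\,ds,\qquad W_{M,\kappa}=\int_0^1\Phi_s^+\,\omega(s)\,ds.
\end{equation}
If $M$ is invertible, with eigenvalues $1/a_1,\dots,1/a_k$, then in its principal axes the equation $\Phi_s=0$ reads $\sum_nx_n^2/(a_n+s)=-\kappa t$. For fixed $t$ this is a family of confocal quadrics.

\begin{pro}\label{pexp}
The function $W=W_{M,\kappa}$ is homogeneous, $\partial_tW$ and $D_x^2W$ are bounded, and $W$ solves (\ref{model}) in $\R^{1+k}$ with $q=\cT_f(M,\kappa)$. Moreover $\cH q=f-4\omega(1)$,
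\begin{equation}\label{HW}
\cH W=f\ind_{\{\Phi_0>0\}}-4\omega(1)\ind_{\{\Phi_1>0\}},
\end{equation}
and $\{W>0\}=\{\Phi_0>0\}$, $\{W>q\}=\{\Phi_1<0\}$.
\end{pro}

\pf Differentiating (\ref{Phi}) in $s$ gives
$$4\,\partial_s\Phi_s=-|D_x\Phi_s|^2,\qquad4\,\omega'(s)=-\omega(s)\,\cH\Phi_s.$$
Hence, for every smooth function $\eta$ on $\R$,
$$\cH[\eta(\Phi_s)]\,\omega=\big(\eta''(\Phi_s)|D_x\Phi_s|^2+\eta'(\Phi_s)\cH\Phi_s\big)\omega=-4\,\partial_s\big(\eta'(\Phi_s)\,\omega\big),$$
and therefore
$$\cH\int_0^1\eta(\Phi_s)\,\omega\,ds=f\eta'(\Phi_0)-4\omega(1)\eta'(\Phi_1).$$
The choice $\eta(y)=y$ gives the value of $\cH q$. Now let $\eta$ tend to $y^+$ through convex functions with $0\le\eta'\le1$ and $\eta'\to\ind_{(0,\infty)}$. The identity shows that $\int_0^1\eta''(\Phi_s)|D_x\Phi_s|^2\omega\,ds$ stays bounded. So the time derivative and the Hessian of $\int_0^1\eta(\Phi_s)\omega\,ds$ stay bounded, and (\ref{HW}) follows in the limit. Finally $W-q=\int_0^1\Phi_s^-\omega\,ds$, and $\Phi_s$ is nonincreasing in $s$. This identifies $\{W>0\}$ and $\{W>q\}$, and then (\ref{model}) follows from (\ref{HW}).
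\epf

We must now invert $\cT_f$ and select the right preimage. Call \emph{$f$-barrier above $\varphi$} a quadratically bounded function $w\in\cW$ on $\{t\ge0\}$ such that $w\ge\varphi$ and $\cH w\le f$.

\begin{pro}\label{pinv}
Let $q$ be a quadratic which changes sign. Assume that there is an $f^*$-barrier above $q^+$, and let $f>f^*$. Then $f>0$, $f>\cH q$, and there is a unique continuous path $(M_\xi,\kappa_\xi)$, $0\le\xi\le1$, such that
$$(M_0,\kappa_0)=(0,0),\qquad I+M_\xi>0,\qquad\cT_f(M_\xi,\kappa_\xi)=\xi q.$$
The function $W_{M_1,\kappa_1}$ lies below every $f$-barrier above $q^+$.
\end{pro}

We call $(M_1,\kappa_1)$ the \emph{principal solution} of $\cT_f(M,\kappa)=q$.
\medskip

\pf Let $\bar w$ be the given barrier. The functions $\bar w$ and $\bar w-q$ are nonnegative and vanish at the origin. By the It\^o--Krylov formula, neither of them can satisfy $\cH h\le-c<0$. Hence $f^*\ge0$ and $f^*\ge\cH q$. In particular $\xi\bar w$ is an $f^*$-barrier above $\xi q^+$ for $0\le\xi\le1$.

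\step1 Let $\cS$ be the set of the pairs $(M,\kappa)$ such that, for some $f'<f$, there is an $f'$-barrier above $W_{M,\kappa}$. It contains $(0,0)$. It is open, because a small change of $(M,\kappa)$ changes $W_{M,\kappa}$ by at most a small multiple of $\rho^2$, which can be added to the barrier. By Lemma \ref{lcomp}$(iii)$, if $(M,\kappa)\in\cS$ then
\begin{equation}\label{minimal}
W_{M,\kappa}\ \mbox{ lies below every $f$-barrier above }\cT_f(M,\kappa)^+.
\end{equation}
By the same lemma, two pairs of $\cS$ with the same image under $\cT_f$ define the same function $W$ in $\R^{1+k}$.

\step2 In the principal axes of $M$, the coefficients of $\Phi_0$, $\Phi_1$ and $\cT_f(M,\kappa)$ have the same signs. Let $\cS^*$ be the open subset of $\cS$ where these quadratics change sign. We claim that $\cT_f$ is injective on $\cS^*$.

Let $(M,\kappa),(M',\kappa')\in\cS^*$ have the same image. By Step 1 and Proposition \ref{pexp}, $\{\Phi_0>0\}=\{\Phi_0'>0\}$ and $\{\Phi_1<0\}=\{\Phi_1'<0\}$. A quadratic which changes sign is determined, up to a positive factor, by the set where it is positive. This is clear if it depends on $t$. Otherwise it is the classical fact that an indefinite form is determined up to a factor by its null cone. Thus $\Phi_0'=c_0\Phi_0$ and $\Phi_1'=c_1\Phi_1$ with $c_0,c_1>0$. It follows that
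$$c_0(1+\mu)=c_1(1+c_0\mu)$$
for every nonzero eigenvalue $\mu$ of $M$, and also for $\mu=0$ if $\kappa\ne0$. If $M\ne0$, this affine identity holds for two values of $\mu$, and so $c_0=c_1=1$. If $M=0$, then $M'=0$, and $\kappa=\kappa'$ because $\cH\cT_f(0,\kappa)=f-fe^{-\kappa/4}$. The claim is proved.

By invariance of domain, $\cT_f$ is a homeomorphism of $\cS^*$ onto an open set of quadratics. Hence
$$J=\{\xi\in(0,1]:\ \xi q\in\cT_f(\cS^*)\}$$
is open in $(0,1]$. Since $\cT_f(M,\kappa)=\frac f4\Phi_0+O(|M|^2+\kappa^2)$ near $(0,0)$, the inverse function theorem shows that $J$ contains all small $\xi$, with preimages which tend to $(0,0)$.

\step3 We show that $J$ is closed in $(0,1]$. Let $\xi_n\in J$ tend to $\xi>0$. Denote by $(M^n,\kappa^n)$ the preimages in $\cS^*$, and by $\Phi^n_s$, $\omega_n$, $W_n$ the associated functions. By (\ref{minimal}), $W_n\le\xi_n\bar w\le\bar w$ for $t\ge0$. Let $Y_n$ be the largest of the numbers $|\log(1+\mu)|$, where $\mu$ runs over the eigenvalues of $M^n$. The numbers $4\omega_n(1)=f-\xi_n\cH q$ stay between two positive constants, so $|\kappa^n|\le C(1+Y_n)$. If $Y_n$ has a bounded subsequence, we obtain a limit pair with image $\xi q$ and with $W\le\bar w$. Then $\xi\in J$.

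Suppose that $Y_n\to\infty$. By (\ref{HW}), $\cH W_n$ is uniformly bounded. As $W_n(0,x)\le C|x|^2$, the maximum principle gives $W_n\le C\rho^2$ for $t<0$ as well. Along a subsequence, $W_n$ converges locally uniformly to a homogeneous function $W_\infty\in\cW$, with $W_\infty\ge\xi q^+$ everywhere and $W_\infty\le\bar w$ for $t\ge0$. We may also assume that unit eigenvectors $e_n$, for an eigenvalue $\mu_n$ which realizes $Y_n$, converge, and that one of two cases occurs.

\smallskip\noindent{\bf Case 1:} $1+\mu_n=e^{Y_n}$. Then
$$\Phi_0^n\ge(e^{Y_n}-1)\langle x,e_n\rangle^2-|x|^2-C(1+Y_n)|t|\longrightarrow+\infty\quad\mbox{a.e.}$$
On a compact subset of $\{W_\infty>\xi q\}$ we have $\Phi_1^n<0$ for large $n$. So (\ref{HW}) gives $\cH W_\infty=f$ in $\{W_\infty>\xi q\}$. Lemma \ref{lcomp}$(iii)$, with $\varphi=w=\xi q$ and $\bar u=\bar w$, yields $W_\infty\le\xi q$ in $\R^{1+k}$. Hence $q\ge0$, which is excluded.

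\smallskip\noindent{\bf Case 2:} $1+\mu_n=e^{-Y_n}$. Then
$$\Phi_1^n\le(1-e^{Y_n})\langle x,e_n\rangle^2+|x|^2+C(1+Y_n)|t|\longrightarrow-\infty\quad\mbox{a.e.}$$
In the same way $\cH W_\infty=f$ in $\{W_\infty>0\}$. The same lemma with $\varphi=w=0$ yields $W_\infty\le0$. Hence $q\le0$, which is excluded too.

\smallskip
Therefore $J=(0,1]$, and the preimages in $\cS^*$ form the required path. Any other such path agrees with this one on a closed set of parameters which contains $0$. That set is also open, since $\cS$ is open and $\cT_f$ is injective on $\cS^*$. The last assertion is (\ref{minimal}).
\epf

\section{Ties in finite horizon}

We first describe a given tie.

\begin{theo}\label{thloc}
Assume H1--H4. Let $z_0$ be a firm double tie of mode $i$ between $j$ and $l$, and suppose that the quadratic $q$ of (\ref{q}) changes sign. Then $f=f_{ij}(z_0)$ and $f_{il}(z_0)$ are positive, and $\cT_f(M,\kappa)=q$ has a principal solution. Let $\Phi_s$ and $\omega$ be given by (\ref{Phi}). There are $\beta,N>0$ such that, near $z_0$ and in normalized coordinates,
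\begin{equation}\label{expa}
\Big|v_i-\phi_{ij}-\int_0^1\Phi_s^+\,\omega(s)\,ds\Big|\le N\rho^{2+\beta}
\end{equation}
and
\begin{equation}\label{regions}
\begin{array}{c}
\{\Phi_0\le-N\rho^{2+\beta/2}\}\subset S_{ij}\subset\{\Phi_0\le N\rho^{2+\beta/2}\},\\[3pt]
\{\Phi_1\ge N\rho^{2+\beta/2}\}\subset S_{il}\subset\{\Phi_1\ge-N\rho^{2+\beta/2}\}.
\end{array}
\end{equation}
\end{theo}

\pf Let $u$ and $\phi$ be as in (\ref{loc}), and let $\bar u=\bar v-\phi_{ij}$, where $\bar v$ comes from Lemma \ref{lreg}$(ii)$. Then $\bar u\ge u\ge0$, $\bar u(0)=0$ and $\cL\bar u\le f_{ij}-\eps$. By Lemma \ref{lgrow}$(i)$, $u$ and $\bar u$ are quadratically bounded near the origin. By the interior estimates, the rescalings $\bar u^\lambda$ are relatively compact as $\lambda\to0$ for locally uniform convergence in $\{t\ge0\}$, and each limit is an $(f-\eps)$-barrier above $q^+$.

Proposition \ref{pinv} now gives $f>0$, $f_{il}(z_0)=f-\cH q>0$, and the principal solution $(M,\kappa)$. The function $W=W_{M,\kappa}$ lies below all the limits of $\bar u^\lambda$. Hence $\bar u\ge W-o(\rho^2)$ for $t\ge0$. So, in a small $U_R^+$, the function $\bar u$ satisfies condition $(c)$ of Lemma \ref{lcomp}, with $\eps/2$ in place of $\eps$, both for $u$ and for $W$. Since $D^2_xW$ is bounded, $|\cL W-\cH W|\le C\rho$. Moreover $|f_{ij}-f|\le C\rho$ and $|\phi^+-q^+|\le C\rho^3$. We apply Lemma \ref{lcomp}$(ii)$ first to the pair $(u,W)$ with $\varphi=\phi^+$, and then to the pair $(W,u)$ with $\varphi=q^+$. This gives
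$$|u-W|\le C\rho^{2+\beta},$$
which is (\ref{expa}).

Next we locate $S_{ij}$. Let $z\ne0$ be near the origin, and write $\rho=\rho(z)$. We have $|\partial_s\Phi_s(z)|\le C\rho^2$. So if $\Phi_0(z)>0$, then $\Phi_s(z)\ge\Phi_0(z)/2$ for $s\le c\,\Phi_0(z)/\rho^2$, and
$$W(z)\ge c\,\Phi_0(z)^2/\rho^2.$$
If $\Phi_0(z)>N\rho^{2+\beta/2}$ and $N$ is large, it follows that $u(z)>0$, that is, $z\notin S_{ij}$.

Suppose on the contrary that $\Phi_0(z)\le-N\rho^{2+\beta/2}$. Let $d=c_1N\rho^{1+\beta/2}$, which is less than $\rho$ near the origin. In $z+U_d^+$ the oscillation of $\Phi_0$ is at most $C\rho d$. For a small $c_1$, independent of $N$, we thus have $\Phi_0\le-\frac N2\rho^{2+\beta/2}$ in this set. There $W=0$ and $\phi\le\Phi_0\int_0^1\omega\,ds+C\rho^3<0$. Consequently, in $z+U_d^+$, we have $u\le C\rho^{2+\beta}=Cd^2/(c_1N)^2$, and $\cL u=f_{ij}\ge f/2$ where $u>0$. For large $N$, Lemma \ref{lgrow}$(ii)$ gives $u(z)=0$.

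The inclusions for $S_{il}$ are proved in the same way, with $u-\phi$, $W-q$, $-\phi$, $-\Phi_{1-s}$ and $f_{il}$ in place of $u$, $W$, $\phi$, $\Phi_s$ and $f_{ij}$.
\epf

We now show that, for generic data, Theorem \ref{thloc} applies to every tie. Fix $b$ and $\sigma$ satisfying H1. Let $\mathbb D$ be the set of the data $D=(\psi_i,g_{ij},F_i)$ which satisfy H2--H4 for some $\alpha>0$. We say that $D_n\to D$ if $D_n-D$ tends to $0$ uniformly on $\overline\cO$ and all its derivatives tend to $0$ locally uniformly in $\cO$. Then $\mathbb D$ is an open subset of a complete metric space. Call a tie \emph{regular} if it is double, nondegenerate and firm. At a regular tie $q$ changes sign, since $\partial_t\phi\ne0$.

\begin{theo}\label{thgen}
\begin{itemize}
\item[$(i)$] Let $z_0$ be a regular tie of mode $i$ for $D\in\mathbb D$. There is a neighbourhood of $z_0$ in which, for all data close enough to $D$, mode $i$ has exactly one tie. This tie is regular.
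\item[$(ii)$] For every compact set $\mathcal K\subset\cO$, the data for which all the ties in $\mathcal K$ are regular form an open and dense subset of $\mathbb D$.
\end{itemize}
Consequently, for a dense $G_\delta$ set of data, all the ties are regular and they form a locally finite subset of $\cO$.
\end{theo}

\pf \step1 We prove $(i)$. Let $D_n\to D$. Each decision costs at least a fixed positive amount. So, for $D$ and for $D_n$ with $n$ large, a strategy which is optimal up to $1$ takes an expected number of decisions bounded by a fixed polynomial in $|x|$. Using such a strategy with the other data, we see that the value functions $v_i^n$ tend to $v_i$ locally uniformly. Let $z_0$ be a tie between $j$ and $l$. In a fixed neighbourhood of $z_0$, and for large $n$, no other decision is optimal in mode $i$. By Lemma \ref{lreg}$(iii)$ and the interior estimates, $\phi^n=\phi^n_{il}-\phi^n_{ij}$ tends to $\phi$ there with all its derivatives.

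The Jacobian determinant of $(\phi,D_x\phi)$ at $z_0$ is $\partial_t\phi\,\det D_x^2\phi\ne0$. Hence, in a smaller fixed neighbourhood, $(\phi^n,D_x\phi^n)$ has exactly one zero $z_n$. Moreover $z_n\to z_0$, and the Jacobian does not vanish at $z_n$. No other point of this neighbourhood can be a tie of mode $i$. It remains to show that $z_n$ is a tie and that it is firm.

We use the normalized coordinates at $z_0$ and the notation of the proof of Theorem \ref{thloc}. Apply Proposition \ref{pinv} with $f-\eps/2$ in place of $f$. We obtain an $(f-\eps/2)$-barrier $W^*$ above $q^+$ with bounded Hessian. It is also an $f$-barrier, so $W\le W^*$ for $t\ge0$. Choose $\delta>0$ such that $\overline W=W^*+\delta\rho^2$ satisfies $\cH\overline W\le f-\eps/4$ for $t\geq0$, and put $\overline W_n=\overline W(\cdot-z_n)$. If we fix $R$ small and then take $n$ large, we have in $z_n+U_R^+$
$$\overline W_n\ge(\phi^n)^+,\qquad\cL\overline W_n\le f^n_{ij}-\eps/8.$$
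Indeed $|\phi^n(z_n+z)-q(z)|\le(CR+o(1))\rho(z)^2$, and $|\cL\overline W_n-\cH\overline W_n|+|f_{ij}^n-f|\le CR+o(1)$. By (\ref{expa}) we may also assume that $\overline W\ge u+\delta R^2/2$ on $\{\rho=R,\ t\ge0\}$. Hence $\overline W_n\ge w_{ij}^n$ on the translate of this set by $z_n$, for large $n$. The maximum principle on $\{w_{ij}^n>\overline W_n\}$ gives $w_{ij}^n\le\overline W_n$ in $z_n+U_R^+$. Thus $w_{ij}^n(z_n)=0$, and $z_n$ is a tie because $\phi^n(z_n)=0$. It is firm by Lemma \ref{lreg}$(ii)$, with $\bar v=\phi^n_{ij}+\overline W_n$.

\step2 The set in $(ii)$ is open. Indeed, if $D_n\to D$, ties of $D_n$ in $\mathcal K$ can accumulate only at ties of $D$ in $\mathcal K$ of the same mode, and $(i)$ applies there.

\step3 To prove density, we first show that the payoffs can be perturbed independently of each other, in spite of the coupling. Let $D\in\mathbb D$ and $0<\eta<\alpha/40$. Take a smooth function $\zeta(x)$ with compact support, equal to $1$ near the projection of $\mathcal K$, and put
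$$h_{ij}(x)=\zeta(x)\big(c_{ij}+\langle p_{ij},x\rangle\big),\qquad i\in\cI,\ j\in\cI_0\setminus\{i\}.$$
The coefficients are taken so small that $|h_{ij}|\le\eta$. For $|\eps|<\eta/T$, let $\tilde v_i^\eps$ be the value of the optimal stopping problem with running profit $\psi_i+\eps$, reward $\max_j(\phi_{ij}+h_{ij})$ before $T$, and reward $0$ at $T$. Here the $\phi_{ij}$ are those of $D$. This function is the continuous viscosity solution of polynomial growth of the corresponding obstacle problem \cite{EK}. It is nondecreasing in $\eps$, and $|\tilde v_i^\eps-v_i|\le2\eta$. We set $\tilde v_0^\eps=0$.

Choose smooth functions $0\le\chi_{ij}\le1$, depending only on $D$, which equal $1$ on $\{w_{ij}\le\alpha/4\}$ and $0$ on $\{w_{ij}\ge\alpha/2\}$. Define new data $\tilde D$ by
$$\tilde\psi_i=\psi_i+\eps,\qquad\tilde g_{ij}=g_{ij}-h_{ij}+\chi_{ij}(\tilde v_j^\eps-v_j).$$
Let $j\ne0$. On the support of $\chi_{ij}$ we have $w_{jl}\ge\alpha/2$ for all $l$, by Lemma \ref{lreg}$(iii)$. Near this support, $v_j$ and $\tilde v_j^\eps$ are therefore strictly above their obstacles, and $\cL(\tilde v_j^\eps-v_j)=-\eps$. Hence $\tilde D$ is smooth, and $\tilde D\to D$ as $\eta\to0$. In particular $\tilde D\in\mathbb D$ for small $\eta$. Furthermore
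$$\tilde v_j^\eps-\tilde g_{ij}=\phi_{ij}+h_{ij}+(1-\chi_{ij})(\tilde v_j^\eps-v_j).$$
So $\tilde v_j^\eps-\tilde g_{ij}$ and $\phi_{ij}+h_{ij}$ coincide on $\{w_{ij}\le\alpha/4\}$. On $\{w_{ij}\ge\alpha/8\}$ both are strictly below $\tilde v_i^\eps$, as $5\eta<\alpha/8$. It follows that $(\tilde v^\eps_1,\dots,\tilde v^\eps_m)$ solves (\ref{fin}) with the data $\tilde D$. By uniqueness it is their value function.

\step4 We choose the $h_{ij}$. For distinct $i,j,l$ consider
$$d_{ijl}=\phi_{il}+h_{il}-\phi_{ij}-h_{ij}$$
on the interior of the set where $\zeta=1$, $w_{ij}<\alpha/4$ and $w_{il}<\alpha/4$. It is smooth there. The map $(z,c,p)\mapsto(d_{ijl},D_xd_{ijl})\in\R^{1+k}$ is a submersion. By Sard's theorem in its parametric form, for almost every $(c,p)$ the origin is a regular value of $z\mapsto(d_{ijl},D_xd_{ijl})$. This means that $\partial_td_{ijl}\,\det D_x^2d_{ijl}\ne0$ at each zero of this map. Likewise, if $l'$ is a third decision, the joint map for $d_{ijl}$ and $d_{ijl'}$ is a submersion into $\R^{2+2k}$. Since $z\in\R^{1+k}$, it has no zero for almost every $(c,p)$. Fix $(c,p)$ with all these properties.

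Whatever the value of $\eps$, a tie of $\tilde D$ in $\mathcal K$, of mode $i$ between $j$ and $l$, is a zero of $(d_{ijl},D_xd_{ijl})$ in the compact set $\mathcal K\cap\{w_{ij}\vee w_{il}\le\alpha/8\}$. So it is double and nondegenerate, and it belongs to a finite set which does not depend on $\eps$.

\step5 We choose $\eps$. For each of the finitely many $(z,i,j,l)$ just found, consider the set of the $\eps$ such that $\tilde v_i^\eps(z)=\phi_{ij}(z)+h_{ij}(z)$. Take $\eps$ different from the suprema of all these sets. If $z$ is a tie of $\tilde D$, there is then $\eps'>\eps$ with $\tilde v_i^{\eps'}(z)=\tilde v_i^\eps(z)$. The function $\bar v=\tilde v_i^{\eps'}$ satisfies the conditions of Lemma \ref{lreg}$(ii)$ for $\tilde D$, so $z$ is firm. This proves $(ii)$.

The last assertion follows from Baire's theorem, because the set of ties is closed and, for each mode, regular ties are isolated.
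\epf

\begin{rem}\rm
Every quadratic $q$ occurs at a firm double tie. Take $m=2$, $\cA=\Delta$, $\psi_1=-N$, $\psi_2=0$ and $g_{21}=F_2=2$. Let $g_{12}$ and $F_1$ be smooth, with values in $[1,2]$, and such that $F_1-g_{12}=q$ near a point of $\cO$ taken as the origin. Then H1--H4 hold, $v_2=0$, and $u=v_1+F_1\le2$. Since $\cT_f=f\cT_1$, the inverse function theorem gives $q=\cT_f(M,\kappa)$ for some large $f$. Fix $R$ small and let $\bar u=W_{M,\kappa}+2\rho^2/R^2$. For large $N$ we have $\cH\bar u\le f_{10}-1$ in $U_R^+$, so $\bar u\ge u$ there by the maximum principle. Thus the origin is a firm tie between default and switching. By Theorem \ref{thgen}$(i)$, regular ties of every signature occur for open sets of data.
\end{rem}

The law announced in the introduction is a by-product of Theorem \ref{thloc}.

\begin{cor}
Assume H1--H4, and let $(t_0,x_0)$ be a regular tie of mode $i$ between $j$ and $l$. There are invertible symmetric matrices $H_j,H_l$ such that, in the original coordinates and for $n=j,l$, the points of $\partial S_{in}$ near the tie satisfy
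$$t-t_0=\langle H_n(x-x_0),x-x_0\rangle+O(|x-x_0|^{2+\beta/2}).$$
They are related by $H_l^{-1}-H_j^{-1}=-\frac\kappa2\,\sigma\sigma^*(t_0,x_0)$, where $\kappa\ne0$.
\end{cor}

\pf By nondegeneracy, $\kappa\ne0$ and $M$ is invertible. By (\ref{regions}), $|\Phi_0|\le N\rho^{2+\beta/2}$ on $\partial S_{ij}$ and $|\Phi_1|\le N\rho^{2+\beta/2}$ on $\partial S_{il}$. In particular $\rho\le C|x|$ on both sets. In normalized coordinates we obtain $H_j^{-1}=-\kappa M^{-1}$ and $H_l^{-1}=-\kappa(M^{-1}+I)$. Going back to the original coordinates replaces $I$ by $a(t_0,x_0)$.
\epf

\section{Ties in infinite horizon}

In infinite horizon the quadrics are replaced by cones.

\begin{theo}\label{thinf}
Assume H1--H4, and let $(v_1,\dots,v_m)$ be a continuous viscosity solution of (\ref{inf}). Let $x_0$ be a firm double tie of mode $i$ between $j$ and $l$, at which the Hessian of $\phi=\phi_{il}-\phi_{ij}$ is indefinite. Then the conclusions of Theorem \ref{thloc} hold with $\kappa=0$ and $\rho=|x|$. Thus $S_{ij}$ and $S_{il}$ are asymptotic, in the sense of (\ref{regions}), to the cones
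$$\{\langle Mx,x\rangle\le0\}\quad\mbox{and}\quad\{\langle M(I+M)^{-1}x,x\rangle\ge0\}.$$
Moreover $\det(I+M)=\big(f_{ij}(x_0)/f_{il}(x_0)\big)^2$.
\end{theo}

\pf The proof of Theorem \ref{thloc} uses neither the value of $r$ nor the terminal condition. The coefficient of $t$ in $q$ is $\kappa\int_0^1\omega\,ds$, so $\kappa=0$. The last identity is $4\omega(1)=f-\cH q=f_{il}(x_0)$.
\epf

Below, angles are measured in normalized coordinates. We say that a planar set is \emph{asymptotic} to an open cone $V$ if, near the origin, it contains every closed subcone of $V$ and misses every closed cone disjoint from $\overline V$, the vertex being disregarded.

\begin{cor}
In Theorem \ref{thinf} let $k=2$. Then $C_i$ is asymptotic to the union of four wedges with the same acute angle $\vartheta$, given by
$$\sin^2\vartheta=-\frac{\det(aD^2\phi)}{f_{ij}f_{il}}(x_0).$$
\end{cor}

\pf The set $\{\Phi_1<0<\Phi_0\}$ consists of four congruent wedges, each of them strictly inside a quadrant of the principal axes of $M$. Consider one of them, and let $\nu,\nu'$ be unit normals to its sides in $\{\Phi_0=0\}$ and $\{\Phi_1=0\}$. In the wedge, $W-\frac12f_{ij}(x_0)\langle x,\nu\rangle^2$ is harmonic and has zero Cauchy data on one side, so it vanishes. Likewise $W-q=\frac12f_{il}(x_0)\langle x,\nu'\rangle^2$. Hence $D^2q=f_{ij}(x_0)\nu\nu^*-f_{il}(x_0)\nu'\nu'^*$, and we take determinants.
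\epf

We end with a natural situation in which H4 fails. Suppose that two units run in mode $i$, and only one of them in each of the modes $j$ and $l$. If the cost of closing both units does not depend on the order, then $g_{ij}+F_j=g_{il}+F_l$. A tie can now occur where the default boundaries of the modes $j$ and $l$ cross.

\begin{theo}\label{thcorner}
Assume H1--H3 and $k=2$, and let $(v_1,\dots,v_m)$ be a continuous viscosity solution of (\ref{inf}). Let $i,j,l\in\cI$ be distinct, and suppose that near $x_0$:
\begin{itemize}
\item[$(a)$] $g_{ij}+F_j=g_{il}+F_l=:G$, and the obstacle of mode $i$ equals $\phi_{ij}\vee\phi_{il}$;
\item[$(b)$] for $n=j,l$, the complement of $C_n$ is $S_{n0}$, this set is one side of a smooth curve through $x_0$, and $c_n:=f_{n0}(x_0)>0$;
\item[$(c)$] the two curves cross at an angle $\Theta\in(0,\pi)$.
\end{itemize}
Let $f=(\cL G-\psi_i)(x_0)$. If $x_0$ is firm for mode $i$, then $f>c_j\vee c_l$, and $C_i$ is asymptotic to a single wedge, whose angle $\vartheta$ is acute and satisfies
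\begin{equation}\label{angle}
\sin^2\vartheta=\frac{c_jc_l\sin^2\Theta}{(f-c_j)(f-c_l)}.
\end{equation}
\end{theo}

\pf We use normalized coordinates. For $n=j,l$ let $u_n=v_n+F_n$, and let $e_n$ be the unit normal to the curve at the origin which points into $C_n$. We have $\cL u_n=f_{n0}\ind_{C_n}$. The function $u_n$ is smooth up to the curve from the side of $C_n$, with zero Cauchy data. Hence $u_n=\frac12c_n(\langle x,e_n\rangle^+)^2+O(|x|^3)$. The function $u=v_i+G$ satisfies $u\ge\varphi:=u_j\vee u_l$ and $\cL u\le\cL G-\psi_i$, with equality in $C_i=\{u>\varphi\}$. Moreover
$$\varphi=\varphi_0+O(|x|^3),\qquad\varphi_0=\max_{n=j,l}\tfrac12c_n(\langle x,e_n\rangle^+)^2.$$

\step1 We solve the model problem with obstacle $\varphi_0$. Put $q_n=\frac12c_n\langle x,e_n\rangle^2$. The function $\varphi_0$ is $C^1$ except on the ray $\Gamma$ where its two terms are equal and positive. Let $f_*>c_j\vee c_l$ be the value of $f$ for which the right side of (\ref{angle}) equals $1$. For $y>f_*$, define $\vartheta(y)\in(0,\pi/2)$ by (\ref{angle}) with $y$ in place of $f$.

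Take a wedge $V_y$ of angle $\vartheta(y)$, with unit normals $\nu_j,\nu_l$ to its sides. The form
$$\tfrac12(y-c_j)\langle x,\nu_j\rangle^2-\tfrac12(y-c_l)\langle x,\nu_l\rangle^2$$
has the same trace and determinant as $q_l-q_j$, and vanishes on exactly one ray in $V_y$. The reflections in the principal axes of a planar indefinite form permute its four null rays transitively. We can therefore place $V_y$ so that the form equals $q_l-q_j$ and the ray is $\Gamma$. Then
$$P=q_j+\tfrac12(y-c_j)\langle x,\nu_j\rangle^2=q_l+\tfrac12(y-c_l)\langle x,\nu_l\rangle^2$$
is well defined and $\Delta P=y$. Between $\Gamma$ and the side orthogonal to $\nu_j$ we have $q_j>q_l$. So $\langle x,e_j\rangle$ stays positive there, and $\varphi_0=q_j$. The same holds with $j$ and $l$ exchanged. Consequently the function $W_y$, equal to $P$ in $V_y$ and to $\varphi_0$ elsewhere, has a bounded Hessian and satisfies
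$$W_y\ge\varphi_0,\qquad\Delta W_y\le y,\qquad\Delta W_y=y\ \mbox{ in }\{W_y>\varphi_0\}=V_y.$$

Let $f_*<y'<y$, and write $W_{y'}-W_y=|x|^2h$, where $h$ is a function of the polar angle. On the arc of $V_y$ we have $h''+4h<0$, and $h\ge0$ at the end points. This arc is shorter than $\pi/2$, so $h\ge0$ on it. Thus $W_{y'}\ge W_y$ everywhere. By Lemma \ref{lcomp}$(iii)$, $W_y$ lies below every $y$-barrier above $\varphi_0$.

\step2 We show that $f>f_*$. Let $\bar u=\bar v+G$, with $\bar v$ from Lemma \ref{lreg}$(ii)$. As in the proof of Theorem \ref{thloc}, every limit $\bar w$ of its rescalings is an $(f-\eps)$-barrier above $\varphi_0$, say with $\bar w\le K\rho^2$. Suppose that $f\le f_*$. For every $y>f_*$, the function $Z=\bar w-W_y$ then satisfies $0\le Z\le K\rho^2$, and $\cH Z\le-\eps$ for $x\in V_y$. Start the diffusion with generator $\Delta$ from the unit vector on the bisector of $V_y$. By the It\^o--Krylov formula, its mean exit time from $V_y$ is at most $K/\eps$. But this mean equals $\frac14(1/\cos\vartheta(y)-1)$, which tends to infinity as $y\downarrow f_*$. Hence $f>f_*$.

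\step3 By Step 1, $\bar u\ge W_f-o(\rho^2)$. Two applications of Lemma \ref{lcomp}$(i)$, as in Theorem \ref{thloc}, give $u=W_f+O(|x|^{2+\beta})$. On a closed subcone of $V_f$ we have $W_f-\varphi_0\ge c|x|^2$, so $u>\varphi$ there near the origin.

Now let $x$ be near the origin in a closed cone disjoint from $\overline{V_f}$. In the direction of $x$, either one term of $\varphi_0$ is strictly larger than the other, or one of the products $\langle x,e_n\rangle$ is strictly negative. By compactness there is $c>0$ such that, in the ball of centre $x$ and radius $c|x|$, $\varphi$ coincides with a single $u_n$ and $W_f=\varphi_0$. In this ball $u-u_n=O(|x|^{2+\beta})$, and $\cL(u-u_n)\ge(f-c_n)/2$ where $u>u_n$. Lemma \ref{lgrow}$(ii)$ gives $u(x)=\varphi(x)$. Hence $C_i$ is asymptotic to $V_f$.
\epf

\begin{rem}\rm
Firmness cannot be dropped from the local analysis. For $q=x_1^2-x_2^2$ and $f>4$, the function $f|x|^2/4$ solves (\ref{model}) in the plane, and both of its contact sets are reduced to the origin.
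\end{rem}

\end{document}
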